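# A Short Proof of the Hu–Wang Error Bounds for Infinite Systems of Linear Inequalities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hu and Wang proved that, for a consistent system of inequalities $ax\le b$ with bounded coefficients, the distance to the solution set is equivalent to the largest violation in each of two cases. In the first, the solution set is bounded and every $b$ is at least $\delta>0$. In the second, some unit vector $v$ has $av\ge\epsilon>0$ for every $a$. We obtain both error bounds, with their original constants, from a single lemma whose proof is one line. The argument uses no duality, nearest points, limits, or convexity inequalities.

## 1. INTRODUCTION

Hoffman (1952) showed that the distance from a point to the solution set of a finite consistent system of linear inequalities is at most a constant times the largest violation at that point. This can fail for infinite systems. Hu and Wang (1989) gave two conditions under which it holds; these are Theorems 1 and 2 below. Their proof projects onto the solution set, applies an infinite version of Farkas's lemma, and estimates the resulting sequences of multipliers.

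Other proofs are available. The shortest one we know for Theorem 1 is the argument of Robinson (1975), who takes a convex combination of the given point and a strictly feasible point; see also Boţ and Csetnek (2012, Section 4). Theorem 2 is contained in a result of Deng (1997) on recession directions, and it can be checked directly by translating along such a direction. Deng (1998) covers both theorems by assuming that the solution set lies within a bounded distance of the points that satisfy the system with a fixed positive slack. Nguyen (2017, Section 3.2) surveys these results and derives them from a slope criterion based on Ekeland's principle.

Our proof rests on the following observation. Write $x=y+hw$, where $h$ is the largest violation at $x$, and arrange that adding $hw$ worsens by at least $h$ every inequality that $y$ violates. Then $y$ violates nothing, since otherwise $x$ would have a violation greater than $h$. The same equation displays the distance from $x$ to $y$. The choices $w=y/\delta$ and $w=v/\epsilon$ give the two theorems.

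The constants are not new, and neither are the points $y$, which turn out to be Robinson's point and the translate just mentioned. What we offer is a shorter verification that serves for both. The saving over Robinson's already short argument is modest, and for Theorem 2 taken alone we claim none over the direct check. Two ingredients have familiar antecedents. The equation $x=y+hw(y)$ is an implicit step, as in the proximal point method (Rockafellar, 1976). Choosing a nearby point and then showing that it cannot be infeasible is the pattern of the variational proofs of error bounds (Ioffe, 1979; Azé and Corvellec, 2004).

## 2. NOTATION AND PRELIMINARIES

Throughout, $C$ is a nonempty bounded set of pairs $(a,b)$, where $a$ is a row vector of length $n$ and $b$ is real. We study the system

$$ax\le b\qquad\text{for all }(a,b)\in C, \tag{I}$$

whose solution set $S\subseteq R^n$ is assumed nonempty. With $\|\cdot\|$ the Euclidean norm and $t^+=\max\{t,0\}$, put

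$$d(x)=\inf_{y\in S}\|x-y\|,\qquad H(x)=\sup_{(a,b)\in C}(ax-b)^+ .$$

Since $C$ is bounded, $0\le H(x)<\infty$.

**LEMMA.** *Let $x=y+hw$ with $h\ge H(x)$. Suppose that $aw\ge1$ for every $(a,b)\in C$ with $ay>b$. Then $y\in S$, and hence $d(x)\le h\|w\|$.*

*Proof.* If $ay>b$ for some $(a,b)\in C$, then $ax-b=(ay-b)+h\,aw>h\ge H(x)$, which is impossible. ∎

## 3. THE MAIN RESULTS

The results are numbered as in Hu and Wang (1989). Theorem 0 is the easy half of the equivalence between $d$ and $H$, and its proof is essentially theirs.

**THEOREM 0.** *Let $\gamma>0$ be an upper bound for $\|a\|$ over $C$. Then $H(x)\le\gamma\,d(x)$ for all $x\in R^n$.*

*Proof.* For $y\in S$ and $(a,b)\in C$ we have $ax-b\le a(x-y)\le\gamma\|x-y\|$. Thus $H(x)\le\gamma\|x-y\|$ for every $y\in S$. ∎

**THEOREM 1.** *If $\|y\|\le K$ for all $y\in S$, and $b\ge\delta>0$ for all $(a,b)\in C$, then $d(x)\le(K/\delta)H(x)$ for all $x\in R^n$.*

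*Proof.* Let $h=H(x)$, and define $y$ by $x=(1+h/\delta)\,y$. Since $ay>b$ implies $ay>\delta$, the lemma applies with $w=y/\delta$. So $y\in S$ and $d(x)\le h\|y\|/\delta\le hK/\delta$. ∎

**COROLLARY.** *Let $C$ be compact with $0\notin C$, and let $S$ be bounded with an interior point. Then $d(x)\le\tau H(x)$ for some $\tau>0$ and all $x\in R^n$.*

*Proof.* Let $z$ be interior to $S$, and let $(a,b)\in C$. If $a\ne0$, then $z+ta^T\in S$ for some $t>0$, so $b-az\ge t\|a\|^2>0$. If $a=0$, then $b\ge0$ and $b\ne0$, so again $b-az>0$. By compactness, $\delta=\min_C(b-az)$ is positive. Now move the origin to $z$. This replaces each $b$ by $b-az\ge\delta$ and preserves distances and violations, so Theorem 1 applies. ∎

**THEOREM 2.** *If a unit vector $v$ satisfies $av\ge\epsilon>0$ for all $(a,b)\in C$, then $d(x)\le H(x)/\epsilon$ for all $x\in R^n$.*

*Proof.* Apply the lemma with $h=H(x)$, $w=v/\epsilon$, and $y=x-hw$. ∎

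**REMARKS.** Hu and Wang also assume in Theorem 2 that $S$ is unbounded. This is automatic, because $y-tv\in S$ whenever $y\in S$ and $t\ge0$. The proofs of Theorems 1 and 2 use the boundedness of $C$ only to know that $H(x)$ is finite, and they work unchanged in any real normed space.

For comparison, Robinson's argument in the setting of Theorem 1 runs as follows. One introduces the weight $\lambda=h/(h+\delta)$ and the point $y=(1-\lambda)x$. Feasibility comes from the convexity estimate

$$ay-b=(1-\lambda)(ax-b)+\lambda(-b)\le(1-\lambda)h-\lambda\delta=0 .$$

Next one computes $\|x-y\|=\lambda\|x\|$. Finally one removes the factor $\|x\|$ by using $(1-\lambda)\|x\|\le K$ and $\lambda/(1-\lambda)=h/\delta$. In the proof above, the weight and the last two computations disappear, because $x-y$ is expressed in terms of $y$ from the start. The convexity estimate is replaced by the lemma, which proves Theorem 2 as well.

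Hu and Wang give examples in which the bounds fail when the condition involving $\delta$ or $\epsilon$ is dropped. The next two examples show that, when these conditions hold, the constants cannot be lowered.

**EXAMPLE 1.** Let $C=\{(a,\delta):\|a\|=\delta/K\}$. Then $S$ is the ball of radius $K$ about the origin, and

$$H(x)=(\delta/K)(\|x\|-K)^+=(\delta/K)\,d(x).$$

Thus Theorem 1 holds with equality at every point, as does Theorem 0 with $\gamma=\delta/K$.

**EXAMPLE 2.** Fix a unit vector $v$, and let $C=\{(\epsilon v^T+u,\,0):uv=0,\ \|u\|\le1\}$. Then $0\in S\subseteq\{y:v^Ty\le0\}$. For $t>0$ we therefore have $d(tv)=t$, while $H(tv)=\epsilon t$. Thus Theorem 2 holds with equality along this ray.

## 4. APPLICATIONS TO SEMIINFINITE LINEAR PROGRAMMING

Let $\mu$ be the infimum of $c^Tx$ over the solutions of (I). Hu and Wang consider algorithms whose iterates $x$ satisfy $c^Tx\le\mu$ and $H(x)\le h$ for a known tolerance $h$. Under the hypothesis of Theorem 2, they obtain the stopping estimate $\mu-c^Tx\le\|c\|h/\epsilon$.

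The lemma needs only an upper bound for $H(x)$, so it turns such an iterate into an explicit feasible point. Under the hypothesis of Theorem 2, the point $x-hv/\epsilon$ is feasible, and therefore

$$0\le\mu-c^Tx\le-\frac{h}{\epsilon}\,c^Tv\le\frac{\|c\|h}{\epsilon}.$$

If instead $b\ge\delta>0$ throughout $C$, then $x/(1+h/\delta)$ is feasible whether or not $S$ is bounded, and

$$0\le\mu-c^Tx\le-\frac{h}{\delta+h}\,c^Tx .$$

In either case the algorithm can stop with a feasible point whose objective value exceeds $\mu$ by at most the displayed bound, without computing a projection.
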